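\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A parallelogram-law proof of the DPOT convergence guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the bound of Li, Wang and Wang on the distance between a near-minimizer of their DPOT loss and the optimal transport map. We prolong the transport backwards past the source, apply the triangle inequality from the new endpoint, and conclude by the parallelogram law. No earlier stability estimate is used, the constants are explicit in a Hessian bound, and the original support inclusion is not needed. The regularity assumption is read uniformly along the approximating sequence, as the original proof requires. An example shows that the bound is false if only the density bounds are uniform.

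\section{Introduction}\label{sec:intro}
A learned transport map is rarely optimal, and it rarely reaches the target distribution exactly. A convergence guarantee has to turn these two defects into a bound on the distance to the optimal transport (OT) map.

Let $\bar T$ be the quadratic OT map from $\mu$ to $\nu$. The DPOT method of Li, Wang and Wang \cite{LWW} approximates it by minimizing
\begin{equation}\label{loss}
P(T)=\lambda\Big(\frac12\int|T(x)-x|^2\ud\mu\Big)^{1/2}+W_2(T_\sharp\mu,\nu),\qquad 0<\lambda<1 .
\end{equation}
Their main result \cite[Theorem 3.6]{LWW} says that, under a regularity assumption, near-minimizers $T_\epsilon$ satisfy
\begin{equation}\label{main}
\|T_\epsilon-\bar T\|_{L^2(\mu)}\lesssim\sqrt{\epsilon_1}+\sqrt{\epsilon_2}.
\end{equation}
Here $\epsilon_1$ measures the error in the target and $\epsilon_2$ the excess cost; see \eqref{gaps}. Three lines of earlier work are relevant.

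\smallskip
\noindent\textsl{Estimates through dual potentials.}
The proof in \cite{LWW} treats the two defects separately. For $\epsilon_2$ it quotes the Ambrosio--Gigli inequality \cite[Proposition 3.3]{Gigli}. For $\epsilon_1$ it quotes the growth bound of H\"utter and Rigollet \cite[Proposition 10]{HR} and estimates the semi-dual functional term by term, assuming $\supp(\nu)\subseteq\supp((T_\epsilon)_\sharp\mu)$. For exactly optimal maps and two-sided Hessian bounds, semi-dual arguments even give linear dependence on the target; see \cite{BM} and the references there.

\smallskip
\noindent\textsl{Estimates through transport plans.}
The shortest earlier route to \eqref{main} that we know is that of Li and Nochetto \cite[Corollary 3.8]{LN}. It applies once the potential of $\bar T$ has been extended to a convex function on $\R^n$ with Lipschitz gradient. They check that its Legendre transform is integrable and strongly convex, and prove the Ambrosio--Gigli inequality for plans. They then repair the wrong marginal by gluing, and carry the estimate back from the repaired plan. Estimates with smaller exponents, which need no regularity of $\bar T$, are proved and surveyed by Ford \cite{Ford}.

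\smallskip
\noindent\textsl{Extendable geodesics.}
A Wasserstein geodesic can be prolonged exactly when its potential is strongly convex \cite[Theorem 3.5]{ALP}; see also \cite{GNT}. Ahidar-Coutrix, Le Gouic and Paris \cite[Theorem 3.3]{ALP} used prolonged geodesics to prove variance inequalities for barycenters in nonnegatively curved spaces. We borrow their idea and apply it to maps in $L^2(\mu)$, where the curvature inequality becomes the parallelogram law.

\medskip
\textbf{In this paper,} we derive \eqref{main} from one inequality, Lemma~\ref{lem:key}. Our contribution is the proof, since estimates of this form for regular maps go back to \cite{Gigli,LN}.

First, the two defects are handled in a single step. We do not integrate a potential, estimate a semi-dual functional, extend a convex function or repair a plan. The lemma uses two textbook facts: gradients of convex functions are optimal, and $W_2$ is a metric. The Ambrosio--Gigli inequality comes out as a special case.

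Second, we assume less. The support inclusion is dropped. Like \cite{LWW,LN}, we use boundary regularity theory to pass from assumptions on densities to a Hessian bound. We need it only for the fixed pair $(\mu,\nu)$, with no information on its constants.

Third, the argument is reversible. The only property of $\bar T$ that it uses is also necessary for \eqref{main} (Proposition~\ref{prop:converse}). This property makes $\bar T$ Lipschitz, so every proof of \eqref{main} has to contain or quote a regularity theorem.

\medskip
Section~\ref{sec:prelim} states the classical results we quote, and Section~\ref{sec:main} proves the three theorems of \cite{LWW}. Section~\ref{sec:examples} and Appendix~\ref{app} concern sharpness and play no part in those proofs. Section~\ref{sec:conclusion} concludes.

\paragraph{General notations}
The measures $\mu,\nu$ are absolutely continuous probability measures on $\R^n$ with finite second moments. As in \cite{LWW}, $W_2^2$ is the optimal cost for $\frac12|x-y|^2$. We normalize the norm on $L^2(\mu)$ to match:
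\[
\|F\|:=\tfrac1{\sqrt2}\|F\|_{L^2(\mu)}=\Big(\frac12\int|F|^2\ud\mu\Big)^{1/2}.
\]
The constant hidden in $\lesssim$ does not depend on $\epsilon$.

\section{Preliminaries}\label{sec:prelim}
For $F,G\in L^2(\mu)$, the measure $(F,G)_\sharp\mu$ couples $F_\sharp\mu$ and $G_\sharp\mu$. Hence
\begin{equation}\label{coupling}
W_2(F_\sharp\mu,G_\sharp\mu)\le\|F-G\|,
\end{equation}
with equality exactly when this coupling is optimal.

\begin{proposition}[Knott--Smith, Brenier; Theorem 2.12 in \cite{V03}]\label{prop:brenier}
Let $\rho,\sigma$ be probability measures with finite second moments.
\begin{itemize}
\item[(i)] A coupling of $\rho$ and $\sigma$ is optimal if and only if it is supported in the subdifferential of a lower semicontinuous convex function. In particular, if $\sigma=(\nabla\phi)_\sharp\rho$, with $\phi$ convex and differentiable on an open convex set of full $\rho$-measure, then $(\Id,\nabla\phi)_\sharp\rho$ is optimal.
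\item[(ii)] If $\rho$ is absolutely continuous, the optimal coupling is unique and is induced by a map. If $\sigma$ is also absolutely continuous, the OT maps in the two directions are almost everywhere inverse to each other.
\end{itemize}
\end{proposition}

\begin{definition}\label{def:regular}
Let $L>1$. A map $S\in L^2(\mu)$ is \emph{$L$-regular} if there are an open convex set $\Omega$ and $\varphi\in C^2(\Omega)$ with $D^2\varphi\succeq L^{-1}I$ such that $S(x)\in\Omega$ and $\nabla\varphi(S(x))=x$ for $\mu$-a.e.\ $x$.
\end{definition}

Thus $1/L$ is a lower bound for the modulus of convexity in \cite[Proposition A.4]{LWW}. The usual source of such a bound is the following theorem. We quote it from \cite[Theorem 1.1 and the beginning of Section 2]{CLW}, which extends Caffarelli's result \cite{Caf} for $C^2$ uniformly convex domains.

\begin{proposition}[Caffarelli; Chen, Liu and Wang]\label{prop:caffarelli}
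Suppose that the supports of $\mu$ and $\nu$ are convex bodies with $C^{1,1}$ boundaries, on which their densities $f$ and $g$ are positive and H\"older continuous. Then the OT map from $\nu$ to $\mu$ is $\nabla\varphi$, where $\varphi$ is convex, of class $C^2$ up to the boundary of $\supp(\nu)$, and satisfies $\det D^2\varphi=g/(f\circ\nabla\varphi)$.
\end{proposition}

In this situation $D^2\varphi$ is continuous and positive definite on a compact set, so $\bar T$ is $L$-regular for some $L$.

\section{Analysis of the DPOT loss}\label{sec:main}
We recall the decomposition of the loss in Section~\ref{sec:consistency} and prove the estimates in Section~\ref{sec:bound}.

\subsection{The learning objective and its consistency}\label{sec:consistency}
The loss \eqref{loss} is finite exactly on $L^2(\mu)$. For $T_\epsilon\in L^2(\mu)$, put $\nu_\epsilon=(T_\epsilon)_\sharp\mu$ and $\epsilon=P(T_\epsilon)-\lambda W_2(\mu,\nu)$. Following \cite{LWW}, write $\epsilon=\epsilon_1+\epsilon_2+\epsilon_3$ with
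\begin{equation}\label{gaps}
\begin{aligned}
\epsilon_1&=(1-\lambda)W_2(\nu_\epsilon,\nu),\\
\epsilon_2&=\lambda\big(\|T_\epsilon-\Id\|-W_2(\mu,\nu_\epsilon)\big),\\
\epsilon_3&=\lambda\big(W_2(\mu,\nu_\epsilon)+W_2(\nu_\epsilon,\nu)-W_2(\mu,\nu)\big).
\end{aligned}
\end{equation}
These terms are nonnegative, by \eqref{coupling} and the triangle inequality. They all vanish exactly when $\nu_\epsilon=\nu$ and $T_\epsilon$ is optimal. So $\bar T$ is the unique minimizer of $P$. This is \cite[Theorem 3.1]{LWW}, with its original argument.

\subsection{Convergence bound}\label{sec:bound}
From now on $(T_\epsilon)$ is a sequence of maps, and $\bar T_\epsilon$ is the OT map from $\mu$ to $\nu_\epsilon$. The regularity assumption is \cite[Assumption 3.2]{LWW}, with its uniformity written out.

\begin{assumption}\label{ass}
There are $\alpha\in(0,1)$ and $\Lambda\ge1$, independent of $\epsilon$, such that the following holds for $\mu$ and for every $\nu_\epsilon$. The support is a convex body with $C^2$ boundary and principal curvatures in $[\Lambda^{-1},\Lambda]$. On the support, the density is at least $\Lambda^{-1}$ and has $C^{0,\alpha}$ norm at most $\Lambda$.
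\end{assumption}

The statement in \cite{LWW} names constants only for the size of the densities. However, it is introduced there to make $\bar T_\epsilon$ regular uniformly in $\epsilon$, and the proof uses a modulus of convexity independent of $\epsilon$. Section~\ref{sec:counter} shows that uniform density bounds alone do not give \eqref{main}.

The next lemma is the core of the paper. It makes no assumption on $T$ or on $T_\sharp\mu$ beyond square integrability.

\begin{lemma}\label{lem:key}
If $S$ is $L$-regular, then every $T\in L^2(\mu)$ satisfies
\begin{equation}\label{key}
\|T-S\|^2\le L\Big(\|T-\Id\|^2-\|S-\Id\|^2+2\|S-\Id\|\,W_2(T_\sharp\mu,S_\sharp\mu)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $v=T-\Id$, $w=S-\Id$ and $\delta=W_2(T_\sharp\mu,S_\sharp\mu)$. Define $t>0$ by $L=(1+t)/t$, and run the transport backwards for time $t$:
\[
U:=\Id-tw=(1+t)\Id-tS .
\]
Then $U=\nabla\phi\circ S$, where $\phi(y)=(1+t)\varphi(y)-\frac t2|y|^2$ is convex by the choice of $t$. By Proposition~\ref{prop:brenier}(i),
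\begin{equation}\label{extend}
W_2(U_\sharp\mu,S_\sharp\mu)=\|S-U\|=(1+t)\|w\| .
\end{equation}
Now \eqref{coupling} and the triangle inequality give
\[
\|v+tw\|=\|T-U\|\ge W_2(U_\sharp\mu,T_\sharp\mu)\ge\big|(1+t)\|w\|-\delta\big| .
\]
Insert this into the weighted parallelogram law
\begin{equation}\label{parallelogram}
t\|v-w\|^2+\|v+tw\|^2=(1+t)\big(\|v\|^2+t\|w\|^2\big).
\end{equation}
The result is $t\|v-w\|^2\le(1+t)\big(\|v\|^2-\|w\|^2+2\|w\|\delta\big)-\delta^2$. Drop the last term and divide by $t$.
\end{proof}

Geometrically, the spheres through $S$ centred at $\Id$ and at $U$ are internally tangent at $S$. A map of nearly optimal cost lies almost inside the smaller sphere, and a map with nearly the right target lies almost outside the larger one. A map with both properties must be close to the point of tangency.

\subsubsection{Weak convergence}
The qualitative result \cite[Theorem 3.5]{LWW} needs no regularity. For completeness we give the standard compactness argument (compare \cite[Corollary 5.23]{V09}). It is not used later.

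\begin{theorem}\label{thm:weak}
If $\epsilon\to0$, then $T_\epsilon\to\bar T$ in $L^2(\mu)$, and hence in $\mu$-measure.
\end{theorem}

\begin{proof}
By \eqref{gaps}, $W_2(\nu_\epsilon,\nu)\to0$ and $\|T_\epsilon-\Id\|\to\|\bar T-\Id\|$. The couplings $(\Id,T_\epsilon)_\sharp\mu$ have bounded second moments, so they are tight. Any limit point couples $\mu$ and $\nu$ and is optimal, by lower semicontinuity of the cost. It therefore equals $(\Id,\bar T)_\sharp\mu$. Testing against the uniformly integrable functions $F(x)\cdot y$, with $F$ bounded and continuous, gives $T_\epsilon\rightharpoonup\bar T$ in $L^2(\mu)$. Since $\|T_\epsilon-\Id\|\to\|\bar T-\Id\|$, the convergence is strong.
\end{proof}

\subsubsection{Quantitative bound}
Part (ii) below is \cite[Theorem 3.6]{LWW} without the hypothesis $\supp(\nu)\subseteq\supp(\nu_\epsilon)$.

\begin{theorem}\label{thm:main}
Suppose that the second moments of $\nu_\epsilon$ are uniformly bounded, so that some $B<\infty$ bounds $W_2(\mu,\nu)$ and all $\|T_\epsilon-\Id\|$.
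\begin{itemize}
\item[(i)] If $\bar T$ or $\bar T_\epsilon$ is $L$-regular, then
\begin{equation}\label{explicit}
\|T_\epsilon-\bar T\|_{L^2(\mu)}\le2\sqrt{LB}\,\Big(\sqrt{\frac{2\epsilon_1}{1-\lambda}}+\sqrt{\frac{\epsilon_2}{\lambda}}\Big).
\end{equation}
\item[(ii)] Under Assumption~\ref{ass}, $\|T_\epsilon-\bar T\|_{L^2(\mu)}\lesssim\sqrt{\epsilon_1}+\sqrt{\epsilon_2}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $a=\|T_\epsilon-\Id\|$, $b=W_2(\mu,\nu_\epsilon)$ and $d=W_2(\mu,\nu)$, all at most $B$. Put $\delta=\epsilon_1/(1-\lambda)=W_2(\nu_\epsilon,\nu)$ and $\eta=\epsilon_2/\lambda=a-b$. Then $|b-d|\le\delta$. If $\bar T$ is $L$-regular, Lemma~\ref{lem:key} with $S=\bar T$ gives
\[
\|T_\epsilon-\bar T\|^2\le L(a^2-d^2+2d\delta)\le4LB\delta+2LB\eta .
\]
If instead $\bar T_\epsilon$ is $L$-regular, the lemma with $S=\bar T_\epsilon$ gives
\begin{align*}
\|\bar T-\bar T_\epsilon\|^2&\le L(d^2-b^2+2b\delta)\le4LB\delta,\\
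\|T_\epsilon-\bar T_\epsilon\|^2&\le L(a^2-b^2)\le2LB\eta .
\end{align*}
In both cases $\|T_\epsilon-\bar T\|\le\sqrt{4LB\delta}+\sqrt{2LB\eta}$, which is \eqref{explicit}.

(ii) If $\inf\epsilon_1>0$, the bound $\|T_\epsilon-\bar T\|\le2B$ suffices. Otherwise choose members $\nu_j$ of the family with $W_2(\nu_j,\nu)\to0$. By (i), it is enough to check that $\nu$ inherits the hypotheses of Proposition~\ref{prop:caffarelli}.

Let $K_j$ and $g_j$ be the support and density of $\nu_j$, and let $E$ be the closed ball of radius $1/(2\Lambda)$ about $0$. By the curvature bounds and Blaschke's rolling theorem \cite[Section 3.2]{Sch}, $K_j$ has diameter at most $2\Lambda$ and equals $A_j+E$ for a compact convex set $A_j$. (For $n=1$ this follows from the density bounds.) As $\nu_j$ converges, the $K_j$ lie in a fixed ball. Extend each $g_j$ to $\R^n$ with the same lower bound and H\"older norm. By the Blaschke selection and Arzel\`a--Ascoli theorems, along a subsequence $A_j\to A$ in the Hausdorff distance and $g_j\to g$ locally uniformly. So $\nu$ has the positive H\"older density $g$ on the convex body $A+E$. This body has $C^{1,1}$ boundary, because its unit normal $2\Lambda(y-\operatorname{proj}_A y)$ is Lipschitz.
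\end{proof}

\begin{remark}
The proof in \cite{LWW} starts from the assertion, made after Lemma 3.3 there, that the modulus of convexity is uniform in $\epsilon$. In our terms, all $\bar T_\epsilon$ are $L$-regular with one $L$. From that starting point, Lemma~\ref{lem:key} and part (i) are the whole proof. Part (ii) only spares us from having to justify that assertion.
\end{remark}

\section{Examples}\label{sec:examples}
In both examples $\mu$ is uniform on the closed unit disc $\mathbb D\subset\R^2$.

\subsection{Rotating a disc}
Let $S=L\,\Id$ with $L>1$, and let $T$ be $S$ followed by the rotation through an angle $\theta$. Then $T_\sharp\mu=S_\sharp\mu$, and both sides of \eqref{key} equal $2L^2(1-\cos\theta)\|\Id\|^2$. So the factor $L$ in Lemma~\ref{lem:key} is optimal. With $\nu=S_\sharp\mu$ and $\theta\to0$, we have $\epsilon_1=0$, while $\epsilon_2$ is of order $\theta^2$ and the error is of order $|\theta|$. So the exponent of $\epsilon_2$ in \eqref{main} is optimal too.

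\subsection{Failure without uniform regularity}\label{sec:counter}
The proof of Lemma~\ref{lem:key} uses regularity only through \eqref{extend}. The following converse, valid for general $\mu$ and $\nu$, is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:converse}
Let $W_2(\nu_k,\nu)\to0$. Suppose that \eqref{extend}, with $S=\bar T$ and $U=(1+t)\Id-t\bar T$, fails for every $t>0$. Then there are indices $k_j\uparrow\infty$ and maps $T_j$ with $(T_j)_\sharp\mu=\nu_{k_j}$ whose gaps $\epsilon^{(j)}=P(T_j)-P(\bar T)$ tend to $0$ and satisfy $\|T_j-\bar T\|^2>j\,\epsilon^{(j)}$. In particular, \eqref{main} fails for this sequence.
\end{proposition}

Consider any hypothesis on $\mu$, $\nu$ and a sequence $\nu_\epsilon\to\nu$ that passes to subsequences. If it implies \eqref{main}, then it implies \eqref{extend} for $\bar T$ and some $t$, and our argument applies. So the argument covers every reading of \cite[Assumption 3.2]{LWW} under which the theorem is true.

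Moreover, by Proposition~\ref{prop:brenier}(i) an optimal coupling has monotone support. Hence \eqref{extend} implies, for $x,x'$ in a set of full $\mu$-measure,
\[
t\,|\bar T(x)-\bar T(x')|^2\le(1+t)\,(x-x')\cdot(\bar T(x)-\bar T(x')),
\]
so $\bar T$ is Lipschitz on that set. Density bounds alone are known not to give this, by examples of X.-J.~Wang \cite{Wang}. Here is such an example on the disc.

Choose a smooth $h_0:\R\to[1,\infty)$ with $h_0(s)=1$ for $s\le1$ and $h_0(s)=\sqrt s$ for $s\ge4$. Then $|h_0'|+|h_0''|\le C/h_0$. For $0<\tau\le1$ and $x\neq0$, set
\[
h(x)=h_0\big(\tau\log(1/|x|)\big),\qquad
\psi(x)=\frac12\Big(h(x)\,x_1^2+\frac{x_2^2}{h(x)}\Big),
\]
and put $\psi(0)=0$. Both $F=h$ and $F=1/h$ satisfy $|x||\nabla F|+|x|^2|D^2F|\le C\tau/h$, with $C$ independent of $\tau$. So $D^2\psi$ differs from $M=\operatorname{diag}(h,1/h)$ by $O(\tau/h)$. Since $M\succeq h^{-1}I$, we can fix $\tau$ so small that, for $x\ne0$,
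\[
\tfrac12M\preceq D^2\psi\preceq2M,\qquad\text{and hence}\qquad\tfrac14\le\det D^2\psi\le4 .
\]
The function $\psi$ is $C^1$ and strictly convex, and it equals $\frac12|x|^2$ for $|x|\ge e^{-1/\tau}$. Thus $\bar T=\nabla\psi$ is a homeomorphism of $\mathbb D$ and is the OT map onto $\nu=\bar T_\sharp\mu$. It is not Lipschitz, because $\partial_{11}\psi\ge h/2\to\infty$ at the origin. So \eqref{extend} fails for every $t$.

The density $g$ of $\nu$ lies in $[\frac1{4\pi},\frac4\pi]$ and equals $\frac1\pi$ near $\partial\mathbb D$. Mollifying $g-\frac1\pi$ gives measures $\nu_k\to\nu$ with support $\mathbb D$ and smooth densities in the same range. They satisfy every hypothesis of \cite[Theorem 3.6]{LWW}, including the support inclusion, if H\"older norms are allowed to depend on $k$. By Proposition~\ref{prop:converse}, \eqref{main} is false under that reading.

\section{Conclusion and future work}\label{sec:conclusion}
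Given a Hessian bound, the DPOT error estimate follows from a triangle inequality based at an extrapolated point and the parallelogram law. The possibility of extrapolating is also necessary for the estimate. For costs $|x-y|^p$, it would be natural to ask whether the uniform convexity of $L^p$ can take the place of \eqref{parallelogram}.

\appendix
\section{Supplementary results and proofs}\label{app}
We first recall a standard description of $W_2$.

\begin{lemma}\label{lem:lift}
For every $U\in L^2(\mu)$, $W_2(U_\sharp\mu,\nu)=\inf\{\|R-U\|:R_\sharp\mu=\nu\}$.
\end{lemma}

\begin{proof}
Both sides are $1$-Lipschitz in $U$, so we may assume that $U$ takes finitely many values $u_i$. An optimal coupling then has the form $\sum_i\delta_{u_i}\otimes\sigma_i$, with $\sum_i\sigma_i=\nu$. On $\{U=u_i\}$, let $R$ push the restriction of $\mu$ to $\sigma_i$, which is possible by Proposition~\ref{prop:brenier}(ii). Then $R_\sharp\mu=\nu$ and $\|R-U\|=W_2(U_\sharp\mu,\nu)$. The opposite inequality is \eqref{coupling}.
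\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $d=W_2(\mu,\nu)$. We have $d>0$, since \eqref{extend} holds when $\bar T=\Id$. Fix $j$ and choose $t>0$ such that $L=(1+t)/t$ satisfies $2Ld\ge j$. Because \eqref{extend} fails, Lemma~\ref{lem:lift} gives a map $R$ with $R_\sharp\mu=\nu$ and $\|R-U\|<(1+t)d$. Put $a=\|R-\Id\|\ge d$. Identity \eqref{parallelogram}, with $v=R-\Id$ and $w=\bar T-\Id$, gives
\[
\|R-\bar T\|^2>L(a^2-d^2)\ge j\lambda(a-d)=j\big(P(R)-P(\bar T)\big).
\]
Let $H_k$ be the OT map from $\nu$ to $\nu_k$. Then $H_k\circ R$ pushes $\mu$ to $\nu_k$, and $\|H_k\circ R-R\|=W_2(\nu_k,\nu)\to0$. By \eqref{coupling}, $P$ is continuous on $L^2(\mu)$. So the strict inequality persists for $T_j=H_{k_j}\circ R$, provided $k_j>k_{j-1}$ is large enough.

The norms $\|T_j-\bar T\|$ are bounded, because the $\nu_k$ have bounded second moments. Hence $\epsilon^{(j)}\to0$. Finally, $(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2\le2\epsilon$ for every map, so \eqref{main} fails along $(T_j)$.
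\end{proof}

\end{document}
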